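# Regret of Temporal Difference GP-UCB: A Counterexample, a Correction, and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

TD-GP-UCB searches for policy parameters using a Gaussian process (GP) fitted to temporal differences. The main theorem of Lederer, Srivastava, Bagatella and Krause (2026) bounds its regret under stochastic dynamics. **That theorem is false as stated, so it cannot be proved at full strength.** We give a system that satisfies all its assumptions and on which the regret is almost surely linear. We then give a short, self-contained proof of the claimed bound, sharpened by the square root of the roll-out length, in two settings. The first is the unchanged algorithm with deterministic transitions and random initial states. The second covers all systems in the original statement, after one matrix in the GP posterior is replaced.

## 1. Introduction

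Bayesian optimization tunes a policy by modelling its return with a GP and trying the parameter with the largest upper confidence bound (Srinivas et al., 2012). A roll-out also reveals individual transitions, and GP temporal difference models can learn from each of them (Engel et al., 2003). Lederer et al. (2026), abbreviated LSBK below, combine these ideas in TD-GP-UCB. Their Theorem 3.6 bounds its regret in terms of the maximum information gain.

Their proof applies a concentration inequality that requires each regression input to be fixed before its noise is drawn. Here the input contains the next state, which also determines the noise. The resulting bias is well known in reinforcement learning (Baird, 1995), and we show that it invalidates the theorem itself.

**Contributions:**

- **Counterexample:** For every discount factor, a kernel of rank two makes TD-GP-UCB settle on the worst policy. Enlarging the confidence multiplier does not help.
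- **Short regret proof:** We reduce the regret to the confidence error using one triangle inequality and one supermartingale. For deterministic transitions, this proves a stronger form of the theorem for the unchanged algorithm.
- **Stochastic transitions:** With a corrected noise precision matrix and a matching confidence multiplier, the same argument gives the stronger bound under the original assumptions.

Section 2 fixes the setting, and Section 3 states the results. Section 4 credits earlier work, Section 5 presents the counterexample, and Section 6 concludes. The remaining proofs are in the appendix and use no result of LSBK.

## 2. Problem Statement

A system evolves as $s^+\sim p(\cdot\mid s,\pi(s,\theta))$ under a policy with parameter $\theta\in\Theta$. Write $x=(s,\theta)\in\mathcal X=\mathcal S\times\Theta$ and $x^+=(s^+,\theta)$. Let $\mathcal Z\cong\mathcal X\times\mathcal S$ be the set of all such pairs $z=(x,x^+)$. For a discount factor $\gamma\in(0,1)$, the value function satisfies

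$$V(x)=r(s,\pi(s,\theta))+\gamma\,\mathbb E[V(x^+)\mid x].\tag{1}$$

The objective is $J(\theta)=\mathbb E_{s\sim\rho}V(s,\theta)$, with maximizer $\theta^*$. We use the assumptions of LSBK, with positive constants $\lambda,L_k,B$.

**Assumption 2.1.** The sets $\mathcal S\subset\mathbb R^{d_s}$ and $\Theta\subset\mathbb R^{d_\theta}$ are compact. For each state and action, $w=s^+-\mathbb Es^+$ satisfies $\mathbb E\exp((v^\top w)^2/\lambda^2)\le2$ for all unit vectors $v$.

**Assumption 2.2.** The kernel $k$ on $\mathcal X$ is continuous, and $\operatorname{trace}\nabla_s\nabla_{s'}^\top k\le L_k$ on the diagonal. Its reproducing kernel Hilbert space $\mathcal H$ contains $V$, and $\|V\|\le B$.

LSBK use continuity in their proof, so we list it explicitly. Put $K^2=\max_xk(x,x)$. We may assume $K>0$, since otherwise $V=0$.

In episode $n$, the learner chooses $\theta_n$, a fresh initial state is drawn from $\rho$, and $x_0^n,\dots,x_{M_n}^n$ are observed with their rewards. We write $\mathbb E_n$ for expectation given $\theta_n$ and the earlier episodes. The prescribed lengths satisfy $\gamma^{M_n}\le\kappa/n^2$ for some $\kappa\in(0,1)$. Hence

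$$M_n\ge1,\qquad M_n\to\infty,\qquad\sum_n\gamma^{M_n}<2.\tag{2}$$

Let $T_N=\sum_{n\le N}M_n$, and define the regret by $R_N=\sum_{n\le N}(J(\theta^*)-J(\theta_n))$.

## 3. Bayesian Optimization with Temporal Difference Models

We write the GP posterior in feature space with a general noise precision matrix. One analysis then covers both the original algorithm and its correction.

### 3.1. Gaussian Process Regression

Define

$$\phi(x)=k(x,\cdot),\qquad\psi(z)=\phi(x)-\gamma\phi(x^+),$$

so that $\|\phi\|\le K$ and $\|\psi\|\le2K$. The temporal difference kernel of LSBK is $k_\Delta(z,z')=\langle\psi(z),\psi(z')\rangle$. We write $\|g\|_A^2=\langle g,Ag\rangle$ and $(u\otimes u)g=\langle u,g\rangle u$. For the GP noise parameter $\sigma>0$, the maximum information gain is

$$\Gamma_\Delta(T)=\max_{z_1,\dots,z_T\in\mathcal Z}\frac12\log\det\Big(I+\sigma^{-2}\sum_{t\le T}\psi(z_t)\otimes\psi(z_t)\Big).$$

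Define $\Gamma_V$ likewise with $\phi$ and $\mathcal X$. All determinants concern finite-rank perturbations of the identity and equal their usual Gram matrix versions.

List the transitions observed before episode $n$ chronologically as $(x_t,x_t^+)$, $t\le T_{n-1}$, with reward vector $\mathbf r$. Let $\Psi_ng=(g(x_t)-\gamma g(x_t^+))_t$. For a noise precision matrix $P_n\succeq0$, the posterior mean and standard deviation are

$$\mu_n=A_n^{-1}\Psi_n^*P_n\mathbf r,\qquad\sigma_n(x)=\|\phi(x)\|_{A_n^{-1}},\qquad A_n=I+\Psi_n^*P_n\Psi_n.\tag{3}$$

With $\mathbf K_\Delta=\Psi_n\Psi_n^*$ and $\mathbf h=\Psi_n\phi(x)$, the Woodbury identity gives

$$\mu_n(x)=\mathbf h^\top(I+P_n\mathbf K_\Delta)^{-1}P_n\mathbf r,\qquad
\sigma_n^2(x)=k(x,x)-\mathbf h^\top(I+P_n\mathbf K_\Delta)^{-1}P_n\mathbf h.$$

For $P_n=\sigma^{-2}I$, these are equations (11) and (12) of LSBK.

### 3.2. Learning Value Functions from Temporal Differences

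By (1), the regression noise $\epsilon=\mathbf r-\Psi_nV$ has entries

$$\epsilon_t=\gamma\big(V(x_t^+)-\mathbb E[V(x_t^+)\mid x_t]\big).\tag{4}$$

**Proposition 3.1.** *For every data set, every $P_n\succeq0$ and every $x$,*

$$|\mu_n(x)-V(x)|\le\sigma_n(x)\sqrt{B^2+\epsilon^\top P_n\epsilon}.$$

For deterministic transitions, $\epsilon=0$ and nothing more is needed. For stochastic transitions, $\epsilon_t\psi(z_t)$ need not have conditional mean zero. This is where Proposition 3.1 of LSBK fails.

In contrast, $\epsilon_t\phi(x_t)$ does have conditional mean zero, so the current state can serve as an instrumental variable. Let $m(t)\ge0$ be the position of $x_t$ within its episode, and put

$$\Phi_ng=(\gamma^{m(t)}g(x_t))_t,\qquad G_n=\Phi_n\Phi_n^*,\qquad\Lambda_n=I+\sigma^{-2}\Phi_n^*\Phi_n.$$

Thus $G_n$ has entries $\gamma^{m(t)+m(t')}k(x_t,x_{t'})$. The corrected precision is

$$P_n=\sigma^{-2}G_n(G_n+\sigma^2I)^{-1}=\sigma^{-4}\Phi_n\Lambda_n^{-1}\Phi_n^*.\tag{5}$$

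This is the construction of Wang et al. (2021), applied with discounted instruments. It needs no additional samples.

**Proposition 3.2.** *For the precision (5) and $\delta\in(0,1)$, with probability at least $1-\delta/2$,*

$$\epsilon^\top P_n\epsilon\le\frac{B^2K^2}{\sigma^2}\log\frac{4\det\Lambda_n}{\delta^2}\qquad\text{for all }n.$$

### 3.3. Policy Search via Upper Confidence Bounds

Both algorithms start without data and measurably select

$$\theta_n\in\arg\max_\theta\hat J_n(\theta),\qquad\hat J_n(\theta)=\mathbb E_{s\sim\rho}[\mu_n(s,\theta)+\beta_n\sigma_n(s,\theta)].$$

The **original algorithm**, Algorithm 1 of LSBK, uses $P_n=\sigma^{-2}I$ and

$$\beta_n=2B\lambda\sqrt{d_sL_k\log(\det A_n/\delta_n^2)}+\sigma B,\qquad\delta_n=\frac{6\delta}{\pi^2n^2}.\tag{6}$$

The **corrected algorithm** uses (5) and

$$\beta_n=B\sqrt{1+\frac{K^2}{\sigma^2}\log\frac{4\det\Lambda_n}{\delta^2}}.\tag{7}$$

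Both sequences $\beta_n$ are nondecreasing.

### 3.4. Regret Bounds

Theorem 3.6 of LSBK asserts that, with probability at least $1-\delta$, the original algorithm satisfies

$$R_N\le c\sqrt{NM_N\,\Gamma_\Delta(N)\big(\Gamma_\Delta(NM_N)+\log N\big)}\tag{8}$$

for $N\ge2$ and a constant $c$ independent of $N$.

**Theorem 3.3 (the stated bound fails).** *For every $\gamma\in(0,1)$ and $\sigma>0$, there is a problem satisfying Assumptions 2.1 and 2.2 on which the original algorithm has $\lim_NR_N/N>0$ almost surely. This remains true with any positive multipliers $\beta_n$. If $M_n=\lceil\log(n^2/\kappa)/\log(1/\gamma)\rceil$, then for every $c$ the probability of (8) tends to zero.*

To see what survives, measure the failure of the confidence bound by

$$e_n=\sup_x\big(|\mu_n(x)-V(x)|-\beta_n\sigma_n(x)\big)_+.$$

**Proposition 3.4.** *Let Assumptions 2.1 and 2.2 hold, and let $\eta\in(0,1)$. For either algorithm, with probability at least $1-\eta$ and for all $N$,*

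$$R_N\le2C\beta_N\sqrt{(\sigma^2+4K^2)N\big(2\Gamma_\Delta(N)+\log(1/\eta)\big)}+4K\beta_N+2\sum_{n\le N}e_n.$$

*Here $C=1/(1-\gamma)$ for the original algorithm, and $C=(3+2K^2/\sigma^2)/(1-\gamma)^2$ for the corrected one.*

This holds for stochastic dynamics too. It replaces Appendix B of LSBK, which works on the event that every $e_n$ vanishes. Combining it with Section 3.2 gives the main result.

**Theorem 3.5.** *Let Assumptions 2.1 and 2.2 hold. Consider either*

*(a) the original algorithm, with deterministic transitions and any initial distribution; or*

*(b) the corrected algorithm, with arbitrary transitions and any initial distribution.*

*With probability at least $1-\delta$, simultaneously for all $N\ge2$,*

$$R_N\le c\sqrt{N\,\Gamma_\Delta(N)\big(\Gamma_\Delta(T_N)+\log N\big)}.\tag{9}$$

*The constant $c$ depends only on $\gamma,\sigma,K,B,\delta$ and, in case (a), on $\lambda^2d_sL_k$.*

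For nondecreasing lengths we have $T_N\le NM_N$, an inequality LSBK also use, in their equation (64). Then (9) implies (8) with a factor $\sqrt{M_N}$ to spare.

The proof is shorter for three reasons:

- Posterior standard deviations are norms. The triangle inequality therefore replaces the covariance expansion and series estimate in Lemmas B.2 and B.4 of LSBK.
- We keep one transition per episode in the analysis, so one determinant replaces $M_N$ separate information gain sums.
- The noise (4) is bounded, so their Lemmas A.1 and A.2 on smoothness and sub-Gaussianity are unnecessary.

The determinant argument also justifies passing from the expectation over $\rho$ to the observed initial states, a step LSBK take without a concentration argument.

### 3.5. Maximum Information Gain Bounds

The two information gains agree up to constants.

**Proposition 3.6.** *For all $T$, $(1-\gamma)^2\Gamma_V(T)\le\Gamma_\Delta(T)\le4\Gamma_V(T)$.*

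The upper bound recovers Theorem 3.9 of LSBK. For $M_n=O(\log n)$, Theorem 3.5 therefore gives their rate $\sqrt N\,\Gamma_V(N\log N)$, up to logarithmic factors, in cases (a) and (b).

## 4. Related Work

The closest work is LSBK, from which we take the problem, the algorithm and the telescoping of values along a roll-out. We know of no other proof or correction of their theorem. The GP model goes back to Engel et al. (2003), and Engel et al. (2005) revised its noise model to handle stochastic transitions. The bias of squared temporal difference errors is discussed by Baird (1995) and Sutton & Barto (2018, Section 11.5). Our counterexample turns this known bias into linear regret under the assumptions of LSBK.

Instrumental variables underlie least-squares temporal difference learning (Bradtke & Barto, 1996). Related estimators are analyzed by Antos et al. (2008) and, for kernels, by Duan et al. (2021). The form of (5) is due to Wang et al. (2021), who study independent data. Inequality (11) below is a discounted, pathwise version of the positivity behind on-policy temporal difference learning (Tsitsiklis & Van Roy, 1997; see also Lazaric et al., 2012).

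Optimism and determinant potentials are standard (Abbasi-Yadkori et al., 2011; Srinivas et al., 2012). Our proof of Proposition 3.2 is the GP mixture argument of Chowdhury & Gopalan (2017), included for completeness. Kirschner & Krause (2019) analyze confidence bounds averaged over a random context. Keeping the most uncertain point of a batch or episode is also a known device (Contal et al., 2013; Fan & Ming, 2021). Flynn et al. (2026) give a recent analysis of GP models updated once per episode.

## 5. A Counterexample

This section proves Theorem 3.3.

### 5.1. Setting

Fix $b$ with $1/(1+\gamma^2)<b<1$. States, actions and parameters lie in $[-1,1]$. Every episode starts at $s=1$, and every next state is an independent fair sign. Set

$$\pi(s,\theta)=\theta,\qquad r(s,a)=a\big(s-(1-\gamma)b\big),\qquad k(x,x')=\theta\theta'(1+ss').$$

All future states have mean zero, so

$$V(s,\theta)=\theta(s-b),\qquad J(\theta)=(1-b)\theta,\qquad\theta^*=1.$$

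Identify $\mathcal H$ with $\mathbb R^2$ through $\phi(s,\theta)=\theta(1,s)^\top$. Then $V=(-b,1)^\top$. The assumptions hold with $\lambda=2$, $L_k=1$ and $B=\sqrt2$.

### 5.2. Linear Regret

The acquisition function is

$$\hat J_n(\theta)=\theta\,\mu_n(1,1)+|\theta|\,\beta_n\sigma_n(1,1).$$

Since $\beta_n\sigma_n(1,1)>0$, every maximizer has $|\theta_n|=1$. If $\mu_n(1,1)<0$, the only maximizer is $-1$.

A transition under parameter $\theta$ has feature $\psi_t=\theta(1-\gamma,\ s_t-\gamma s_t^+)^\top$ and reward $r_t=\theta(s_t-(1-\gamma)b)$. Because $\theta^2=1$, neither $\psi_t\psi_t^\top$ nor $r_t\psi_t$ depends on the learner's choices.

Each of $(s_t^+)_t$ and $(s_ts_t^+)_t$ is a sequence of independent fair signs, so its averages tend to zero almost surely. The averages of $s_t$ also tend to zero. Indeed, $s_t=s_{t-1}^+$ except at episode starts, which have density zero by (2). Hence, almost surely,

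$$\frac1T\sum_{t\le T}\psi_t\psi_t^\top\to\begin{pmatrix}(1-\gamma)^2&0\\0&1+\gamma^2\end{pmatrix},\qquad
\frac1T\sum_{t\le T}r_t\psi_t\to\begin{pmatrix}-(1-\gamma)^2b\\1\end{pmatrix}.$$

By (3), $\mu_n=(\sigma^2I+\sum_t\psi_t\psi_t^\top)^{-1}\sum_tr_t\psi_t$. It converges to $(-b,\ 1/(1+\gamma^2))^\top$, so

$$\mu_n(1,1)\to\frac1{1+\gamma^2}-b<0.$$

Thus $\theta_n=-1$ for all large $n$, and $R_N/N\to2(1-b)>0$ almost surely.

The features have dimension two and $\|\psi\|^2\le4$, so $\Gamma_\Delta(T)\le\log(1+4T/\sigma^2)$. For the stated lengths, the right side of (8) is $O(\sqrt N\log^{3/2}N)$. The probability of (8) therefore tends to zero. ∎

## 6. Conclusion and Outlook

The regret theorem for TD-GP-UCB fails for stochastic transitions because the posterior mean can converge to the wrong function. A sharper bound holds for the unchanged algorithm under deterministic transitions, and for the corrected algorithm under the full original assumptions. We have not evaluated the correction numerically, and its practical benefit over Monte Carlo targets remains to be tested.

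## A. Error Bounds

The appendix uses two textbook probability inequalities.

- *Hoeffding's lemma:* a centered random variable $X$ with values in an interval of length $2$ satisfies $\mathbb Ee^{aX}\le e^{a^2/2}$ for all real $a$.
- *Ville's inequality:* a nonnegative supermartingale started at $1$ stays below $1/\eta$ at all times with probability at least $1-\eta$.

**Proof of Proposition 3.1.** Substituting $\mathbf r=\Psi_nV+\epsilon$ into (3) gives $\mu_n-V=A_n^{-1}(\Psi_n^*P_n\epsilon-V)$. With $g=A_n^{-1}\phi(x)$, we obtain

$$\mu_n(x)-V(x)=\langle\Psi_ng,P_n\epsilon\rangle-\langle g,V\rangle,\qquad\|\Psi_ng\|_{P_n}^2+\|g\|^2=\sigma_n^2(x).$$

Cauchy–Schwarz gives the claim. ∎

**Proof of Proposition 3.2.** Put $y_t=\epsilon_t/(BK)$. Given the history up to and including $x_t$, this variable is centered and lies in an interval of length $2$, by (4) and $|V|\le BK$. For a fixed measurable function $F$, put $f_t=\gamma^{m(t)}F(x_t)$. By Hoeffding's lemma,

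$$\exp\sum_{t\le T}\big(y_tf_t-f_t^2/2\big)$$

is a supermartingale in $T$, started at $1$.

Average it over an independent $F\sim\mathcal{GP}(0,k/\sigma^2)$. A jointly measurable version is $F=\sigma^{-1}\sum_j\xi_jg_j$, set to zero where the series diverges. Here the $\xi_j$ are independent standard normal variables, and $(g_j)$ is an orthonormal basis of the separable space $\mathcal H$. By Tonelli's theorem, the average is again a supermartingale.

At $T=T_{n-1}$ and for fixed data, the vector $(f_t)$ has law $\mathcal N(0,\Sigma)$ with $\Sigma=G_n/\sigma^2$. Completing the square shows that the average equals

$$\frac{\exp\big(\tfrac12y^\top\Sigma(I+\Sigma)^{-1}y\big)}{\sqrt{\det(I+\Sigma)}}
=\frac{\exp\big(\sigma^2\epsilon^\top P_n\epsilon/(2B^2K^2)\big)}{\sqrt{\det\Lambda_n}}.$$

Apply Ville's inequality with $\eta=\delta/2$ and take logarithms. ∎

## B. Regret Bounds

**Lemma B.1 (one transition per episode).** *For either algorithm there are $u_n\in\psi(\mathcal Z)$, determined by the first $n$ episodes, such that*

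$$\sigma_n(x_0^n)\le C\|u_n\|_{U_n^{-1}}+K\gamma^{M_n},\qquad U_n=I+\sigma^{-2}\sum_{j<n}u_j\otimes u_j,\tag{10}$$

*with $C$ as in Proposition 3.4.*

*Proof for the original algorithm.* Among the features $\psi(x_m^n,x_{m+1}^n)$ of episode $n$, let $u_n$ be the first with the largest $U_n^{-1}$-norm. The operator $U_n$ uses a subset of the data, so $I\preceq U_n\preceq A_n$. Hence $\sigma_n(x_0^n)\le\|\phi(x_0^n)\|_{U_n^{-1}}$. Now (10) follows by applying the triangle inequality to

$$\phi(x_0^n)=\sum_{m<M_n}\gamma^m\psi(x_m^n,x_{m+1}^n)+\gamma^{M_n}\phi(x_{M_n}^n).$$

*Proof for the corrected algorithm.* Take $u_n=\psi(x_0^n,x_0^n)=(1-\gamma)\phi(x_0^n)$. Initial states have weight one in $\Phi_n$, so $U_n\preceq\Lambda_n$. It remains to compare $\Lambda_n$ with $A_n$.

Let $g\in\mathcal H$ take the values $g_0,g_1,\dots$ along a roll-out. Since $2g_mg_{m+1}\le g_m^2+g_{m+1}^2$,

$$2\gamma^mg_m(g_m-\gamma g_{m+1})\ge(1-\gamma)\gamma^mg_m^2+\big(\gamma^mg_m^2-\gamma^{m+1}g_{m+1}^2\big).$$

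Sum over all transitions before episode $n$. The last bracket telescopes within each episode. Using $\gamma^m\ge\gamma^{2m}$, $|g(x)|\le K\|g\|$ and (2), we get

$$2\langle\Phi_ng,\Psi_ng\rangle\ge(1-\gamma)\|\Phi_ng\|^2-2K^2\|g\|^2.\tag{11}$$

Cauchy–Schwarz and the second form of (5) give

$$\sigma^{-2}\langle\Phi_ng,\Psi_ng\rangle\le\|g\|_{\Lambda_n}\|\Psi_ng\|_{P_n}\le\|g\|_{\Lambda_n}\|g\|_{A_n}.$$

Both $\Lambda_n$ and $A_n$ dominate $I$, so these two inequalities yield

$$(1-\gamma)\|g\|_{\Lambda_n}^2\le\Big(1+\frac{2K^2}{\sigma^2}\Big)\|g\|^2+2\|g\|_{\Lambda_n}\|g\|_{A_n}\le\Big(3+\frac{2K^2}{\sigma^2}\Big)\|g\|_{\Lambda_n}\|g\|_{A_n}.$$

Therefore $U_n\preceq\Lambda_n\preceq(1-\gamma)^2C^2A_n$. Inverting gives $\sigma_n(x_0^n)\le C\|u_n\|_{U_n^{-1}}$. ∎

**Proof of Proposition 3.4.** Put $q_n=\|u_n\|_{U_n^{-1}}^2\le4K^2$ and $v=\sigma^2+4K^2$. The rank-one determinant formula gives $\det U_{n+1}=(1+q_n/\sigma^2)\det U_n$. Hence

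$$\mathbb E_n\frac{\det U_n}{\det U_{n+1}}=1-\mathbb E_n\frac{q_n}{\sigma^2+q_n}\le\exp(-\mathbb E_nq_n/v).$$

Thus $\exp\big(v^{-1}\sum_{n\le N}\mathbb E_nq_n\big)/\det U_{N+1}$ is a supermartingale started at $1$. Also $\log\det U_{N+1}\le2\Gamma_\Delta(N)$. By Ville's inequality, with probability at least $1-\eta$,

$$\sum_{n\le N}\mathbb E_nq_n\le v\big(2\Gamma_\Delta(N)+\log(1/\eta)\big)\qquad\text{for all }N.\tag{12}$$

The definitions of $e_n$ and $\theta_n$ give

$$J(\theta^*)\le\hat J_n(\theta^*)+e_n\le\hat J_n(\theta_n)+e_n\le J(\theta_n)+2\beta_n\mathbb E_n\sigma_n(x_0^n)+2e_n.$$

Sum over $n$, and use $\beta_n\le\beta_N$, (10) and (2):

$$R_N\le2C\beta_N\sum_{n\le N}\mathbb E_n\sqrt{q_n}+4K\beta_N+2\sum_{n\le N}e_n.$$

By Cauchy–Schwarz, $\sum_{n\le N}\mathbb E_n\sqrt{q_n}\le\big(N\sum_{n\le N}\mathbb E_nq_n\big)^{1/2}$. Inserting (12) finishes the proof. ∎

**Proof of Theorem 3.5.** Apply Proposition 3.4 with $\eta=\delta/2$. We must bound $\sum_ne_n$ and $\beta_N$.

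*(a)* Here $\epsilon=0$, so Proposition 3.1 and $\sigma_n\le K$ give $e_n\le K(B-\beta_n)_+$. Since $\delta_n\le n^{-2}$, (6) gives $\beta_n\ge4B\lambda\sqrt{d_sL_k\log n}$. Thus $e_n=0$ for $n\ge n_0=\exp(1/(16\lambda^2d_sL_k))$, and $\sum_ne_n\le KBn_0$. If $\sigma\ge1$, every $e_n$ vanishes. Moreover, $\log\det A_N\le2\Gamma_\Delta(T_N)$.

*(b)* By Propositions 3.1 and 3.2, every $e_n$ vanishes outside an event of probability at most $\delta/2$. The weights in $\Phi_N$ are at most one, so Proposition 3.6 gives

$$\log\det\Lambda_N\le2\Gamma_V(T_N)\le2(1-\gamma)^{-2}\Gamma_\Delta(T_N).$$

In both cases, (6) or (7) yields $\beta_N\le c'\sqrt{\Gamma_\Delta(T_N)+\log N}$ for $N\ge2$ and a constant $c'$. Finally,

$$\Gamma_\Delta(N)\ge\Gamma_\Delta(1)\ge\tfrac12\log\big(1+(1-\gamma)^2K^2/\sigma^2\big)>0,$$

so the additive terms in Proposition 3.4 can be absorbed into $c$. The total failure probability is at most $\delta$. ∎

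## C. Information Gain Bounds

**Proof of Proposition 3.6.** For $a\ge1$ and a finite-rank operator $Q\succeq0$, Bernoulli's inequality applied to each eigenvalue gives

$$\log\det(I+aQ)\le a\log\det(I+Q).\tag{13}$$

Since $\psi(x,x)=(1-\gamma)\phi(x)$, taking $a=(1-\gamma)^{-2}$ proves the lower bound.

For the upper bound, note that

$$\psi(z)\otimes\psi(z)\preceq2\phi(x)\otimes\phi(x)+2\phi(x^+)\otimes\phi(x^+).$$

With (13), this gives $\Gamma_\Delta(T)\le2\Gamma_V(2T)$. Fischer's inequality states that the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Applied to the Gram matrix form of $\Gamma_V$, it gives $\Gamma_V(2T)\le2\Gamma_V(T)$. ∎
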